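\documentclass[a4paper,11pt]{article}
\usepackage{latexsym,amsfonts,amsmath,amssymb}
\usepackage{enumitem}
\usepackage{fullpage}

\def\NN{\mathbb{N}}
\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\XX{\mathbf{X}}
\def\AA{\mathbf{A}}
\def\KK{\mathbf{K}}
\def\DD{\mathbf{D}}
\def\II{\mathbf{I}}
\def\hQ{\widehat{Q}}
\def\heta{\widehat{\eta}}
\newcommand{\bcal}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\bfrak}[1]{\boldsymbol{\mathfrak{#1}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A sharp converse Lyapunov theorem\\ for absorbing Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
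\maketitle

\begin{abstract}
We study a Markov decision process with Borel state and action spaces and an absorbing set. Under standard continuity and boundary conditions, its occupation measures are known to form a compact set exactly when absorption is uniform. We prove, without any continuity hypothesis, that uniform absorption is equivalent to a single one-step inequality $QV\le V-\varphi(V)$ off the absorbing set, with $V$ Borel and integrable for the initial distribution, and $\varphi$ concave and unbounded. This follows from a converse to the subgeometric drift criterion. For a given $\varphi$, such a function $V$ is known to bound a moment $\EE[\Phi(T)]$ of the absorption time. We show that $V$ exists whenever $\EE[\Phi(T)^2]$ is bounded over the deterministic stationary policies, and that no exponent smaller than $2$ works for every $\varphi$. We also identify the weakest sufficient condition on the law of $T$. For weakly continuous models on a locally compact space, with an open absorbing set or a strongly continuous boundary, a finite continuous $V$ exists for some unbounded $\varphi$ if and only if absorption is uniform on compact sets of initial states. Finally, for aperiodic positive Harris chains, a single drift inequality characterizes stretched exponential ergodicity and, up to an arbitrarily small loss in the exponent, polynomial ergodicity.
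\end{abstract}
{\small
\par\noindent\textbf{Keywords:} Markov decision processes; uniformly absorbing model; compactness of occupation measures; subgeometric drift condition; converse Lyapunov theorem
\par\noindent\textbf{AMS 2020 Subject Classification:} 90C40, 60J05, 93E15}

\section{Introduction}

This paper deals with discrete-time Markov decision processes (MDPs) whose state space $\XX$ and action space $\AA$ are Borel spaces, and which run until the time $T_\Delta$ at which the state enters an absorbing set $\Delta$. The convex analytic approach to total cost problems replaces each policy with its \emph{occupation measure}, and it obtains optimal policies from the compactness of the set of these measures. Finiteness of $\EE_\pi[T_\Delta]$ for every policy $\pi$ does not ensure this compactness \cite{PZ}. The relevant property is \emph{uniform absorption} \cite{FP}, that is, uniform integrability of $T_\Delta$ over the policies. Dufour and Prieto-Rumeau \cite{DPnote} proved that weak compactness and uniform absorption are equivalent under the strong continuity conditions, and also under the weak ones together with hypotheses at the boundary of $\Delta$. Related results appear in \cite{DPesaim,PZ,ZZ}.

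Uniform absorption is, however, a statement about all policies over an infinite horizon. The natural next question is whether it can always be certified by a one-step inequality on the data of the model. For countable state spaces one has the Lyapunov functions of Hordijk \cite{Hordijk,CCHL}, but their definition includes a limit condition along the trajectories; see \cite[Definition 6]{PZ}. A genuinely one-step sufficient condition comes from the theory of Markov chains. It asks for a function $V\ge1$, integrable for the initial distribution on $\Delta^c$, such that
\begin{equation}\label{eq-drift}
\int_{\Delta^c}V(y)Q(\mathrm{d}y|x,a)+\varphi(V(x))\le V(x)\quad\hbox{for every feasible pair $(x,a)$},
\end{equation}
where $Q$ is the transition kernel and $\varphi$ is concave and nondecreasing. This is the drift condition of Jarner and Roberts \cite{JR} when $\varphi$ is a power, and of Douc, Fort, Moulines and Soulier \cite{DFMS} in general. It bounds $\EE_\pi[\Phi(T_\Delta)]$, where $\Phi$ solves a discrete form of the equation $\Phi'=\varphi(\Phi)$. It therefore gives uniform absorption when $\varphi$ is unbounded.

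For a Markov chain, the converse is classical at the two ends of the scale, namely for constant $\varphi$ (Foster's criterion) and for linear $\varphi$ (geometric drift); see \cite[Chapters 11 and 15]{MT}. In between, the characterizations that we know of use a sequence of functions \cite{TT}, a nested family of inequalities \cite{FM}, or a function of time and state \cite{Bernou}; see also \cite{CF}. We are not aware of a general converse for the single inequality \eqref{eq-drift}, even without control. The difficulty is that the obvious candidate $V(x)=\EE_x[\Phi(T_\Delta)]$ decreases at a rate close to $\EE_x[\varphi(\Phi(T_\Delta))]$, and Jensen's inequality compares this rate with $\varphi(V(x))$ in the wrong direction.

Here we prove such a converse for an arbitrary Borel MDP. Let $\mathbf{\Pi}$ be the set of all policies, $\DD$ the set of deterministic stationary policies, and $\eta$ the initial distribution. For every $\varphi$ normalized as in Definition \ref{def-rate}, Theorem \ref{th-main} states that
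\[
\sup_{\pi\in\mathbf{\Pi}}\EE_\pi[\Phi(T_\Delta)]\ \le\ \min_V\int_{\Delta^c}V\mathrm{d}\eta\ \le\ \sup_{\sigma\in\DD}N_\varphi(s^\sigma)\ \le\ C_\varphi\sup_{\sigma\in\DD}\EE_\sigma[\Phi(T_\Delta)^2].
\]
The minimum is over the Borel solutions $V:\XX\rightarrow[1,\infty]$ of \eqref{eq-drift}, and $N_\varphi$ is an explicit functional of the tail $s^\sigma_t=\PP_\sigma\{T_\Delta>t\}$. For every law of $T_\Delta$, each of the first two inequalities is an equality in some model. The exponent $2$ in the third one is the smallest that works for all $\varphi$. The theorem has the following consequences.

\begin{itemize}
\item An MDP is uniformly absorbing if and only if \eqref{eq-drift} has an integrable Borel solution for some unbounded $\varphi$ (Theorem \ref{th-UA}). Under the hypotheses of \cite{DPnote}, one drift inequality is thus necessary and sufficient for compactness of the occupation measures.
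\item For a weakly continuous model on a locally compact space, with $\Delta$ open or with the boundary condition (SCB) of \cite{DPnote}, a finite continuous solution exists for some unbounded $\varphi$ if and only if absorption is uniform on compact sets of initial states (Theorem \ref{th-W}). Local boundedness of the expected absorption time does not suffice, even for Foster's inequality. Converse theorems with continuous functions were known for almost sure recurrence \cite{ST}, which involves no moment of $T_\Delta$.
\item For an aperiodic positive Harris chain, polynomial and stretched exponential ergodicity are each characterized by a single drift inequality, with an arbitrarily small loss of exponent in the polynomial case (Theorem \ref{th-erg}). This is a subgeometric counterpart of the geometric ergodic theorem \cite[Theorem 15.0.1]{MT}.
\end{itemize}

The main observation is that the \emph{least} solution of \eqref{eq-drift} is the value of a control problem with a concave recursive criterion. For that function Jensen's inequality works in the right direction. It shows that, for a given law of $T_\Delta$, the worst model is the one whose state records nothing but the elapsed time.

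Section \ref{sec-2} describes the model and studies the functional $N_\varphi$. Section \ref{sec-3} contains the results for general control models, and Section \ref{sec-4} those for weakly continuous ones. Ergodic Markov chains are treated in Section \ref{sec-5}.

\paragraph{Notation and terminology.}
We write $\NN=\{0,1,2,\ldots\}$, $\II_B$ for the indicator of a set $B$, $\delta_x$ for the Dirac measure at $x$, and $\|\cdot\|$ for the total variation norm. The relation $a_n\sim b_n$ means that $a_n/b_n\rightarrow1$. A function $u$ from a Borel space to $[0,\infty]$ is \emph{upper semianalytic} if the sets $\{u>c\}$ are analytic. Such functions are universally measurable. Their class is preserved by increasing limits, by integration against Borel kernels, and by taking suprema over the sections of a Borel set \cite[Lemma 7.30 and Propositions 7.47--7.48]{BS}.

\section{Definitions and preliminary results}\label{sec-2}

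\paragraph{The control model.}
We consider a model $\bfrak{M}=(\XX,\AA,\{\AA(x):x\in\XX\},Q,\eta)$ in which $\XX$ and $\AA$ are Borel spaces. The set $\KK=\{(x,a):a\in\AA(x)\}$ is Borel and contains the graph of a Borel map $\sigma_0:\XX\rightarrow\AA$. The transition law $Q$ is a Borel stochastic kernel on $\XX$ given $\KK$, and $\eta$ is a probability measure on $\XX$. We fix a Borel set $\Delta\subseteq\XX$ with $Q(\Delta|x,a)=1$ whenever $(x,a)\in\KK$ and $x\in\Delta$. Nothing else is assumed unless explicitly stated.

For a universally measurable $u:\XX\rightarrow[0,\infty]$ we put
\[
\heta(u)=\int_{\Delta^c}u\,\mathrm{d}\eta,\qquad \hQ u(x,a)=\int_{\Delta^c}u(y)Q(\mathrm{d}y|x,a),\qquad Lu(x)=\sup_{a\in\AA(x)}\hQ u(x,a).
\]
The operator $L$ is monotone, positively homogeneous and countably subadditive. It commutes with increasing limits and preserves upper semianalyticity. Note that $Lu=0$ on $\Delta$.

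\paragraph{Control policies.}
Let $\mathbf{\Pi}$ be the set of Borel, history-dependent, randomized policies. The subset $\DD$ of deterministic stationary policies consists of the Borel maps $\sigma:\XX\rightarrow\AA$ whose graph lies in $\KK$. A policy $\pi$ determines the law $\PP_\pi$ of the state-action process $\{(X_t,A_t)\}_{t\in\NN}$, with expectation $\EE_\pi$. We write $\PP_{x,\pi}$ and $\EE_{x,\pi}$ when $\eta=\delta_x$.

\paragraph{Absorbing control models.}
Let $T_\Delta=\inf\{t\ge0:X_t\in\Delta\}$ and $s^\pi_t=\PP_\pi\{T_\Delta>t\}$.

\begin{definition}
The model $\bfrak{M}$ is absorbing if $\EE_\pi[T_\Delta]<\infty$ for all $\pi\in\mathbf{\Pi}$. It is uniformly absorbing if, moreover, $\lim_{n\rightarrow\infty}\sup_{\pi\in\mathbf{\Pi}}\sum_{t\ge n}s^\pi_t=0$.
\end{definition}

In an absorbing model, the occupation measure of $\pi$ is $\mu_\pi=\sum_{t\ge0}\PP_\pi\{T_\Delta>t,\ (X_t,A_t)\in\cdot\,\}$. We denote by $\bcal{O}$ the set of these measures, and by $\bfrak{P}$ the projection mapping $\PP_\pi\mapsto\mu_\pi$. Sets of measures carry the weak topology, or $w$-topology.

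\paragraph{Continuity conditions.}
The following hypotheses are taken from \cite{DPnote}.
\begin{description}
\item[(W)] The correspondence $x\mapsto\AA(x)$ is weakly measurable and upper semicontinuous with compact values, and $Q(\cdot|x,a)$ is weakly continuous in $(x,a)\in\KK$.
\item[(S)] The correspondence $x\mapsto\AA(x)$ is weakly measurable with compact values, and $Q(B|x,\cdot)$ is continuous on $\AA(x)$ for all $x\in\XX$ and all Borel sets $B$.
\item[(SCB)] The function $Q(B|\cdot)$ is continuous on $\KK$ for every Borel set $B\subseteq\partial\Delta$.
\end{description}

\begin{theorem}[{\cite[Theorem 4.2 and Corollary 3.7]{DPnote}}]\label{th-DP}
Let $\bfrak{M}$ be absorbing. Suppose either that (S) holds, or that (W) and (SCB) hold and $\partial\Delta\setminus\Delta$ is null for $\eta$ and for every $Q(\cdot|x,a)$. Then $w$-compactness of $\bcal{O}$, continuity of $\bfrak{P}$, and uniform absorption are equivalent.
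\end{theorem}

\paragraph{Drift functions.}
We use the following normalization.

\begin{definition}\label{def-rate}
A rate function is a concave nondecreasing $\varphi:[1,\infty)\rightarrow[1,\infty)$ such that $\varphi(1)=1$ and $\varphi(v)<v$ for $v>1$. A $\varphi$-drift function is a Borel function $V:\XX\rightarrow[1,\infty]$ that satisfies \eqref{eq-drift} at every $(x,a)\in\KK$ with $V(x)<\infty$. It is integrable if $\heta(V)<\infty$.
\end{definition}

The value $+\infty$ has to be allowed, since nothing is assumed about states that cannot be reached from $\eta$. On $\Delta$, the inequality \eqref{eq-drift} holds automatically.

Fix a rate function $\varphi$. Its extension by the identity on $[0,1]$ is concave, so $\varphi(v)/v$ is nonincreasing. The map $v\mapsto v-\varphi(v)$ is a convex increasing bijection from $[1,\infty)$ onto $[0,\infty)$. We denote its inverse by $f$ and put $f(\infty)=\infty$. Then $f$ is continuous, concave and increasing, $f(0)=1$, and \eqref{eq-drift} can be written as
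\begin{equation}\label{eq-drift-f}
V\ge f(LV).
\end{equation}
The function $h(u)=f(u)-u=\varphi(f(u))$ is continuous, concave and nondecreasing, with $h(0)=1$. Conversely, any $h$ with these properties defines $f(u)=u+h(u)$ and a rate function $\varphi(v)=v-f^{-1}(v)=h(f^{-1}(v))$. This rate function is unbounded exactly when $h$ is.

We shall use three elementary inequalities. For $u,\epsilon\ge0$ and $0\le\theta\le1$, concavity gives
\begin{equation}\label{eq-concave}
f(\theta u)\ge\theta f(u)+1-\theta\quad\hbox{and}\quad f(u+\epsilon)\le f(u)+f(\epsilon)-1.
\end{equation}
For $b>0$ we have $h(u)\le h(b)\max\{1,u/b\}$, and hence
\begin{equation}\label{eq-affine}
f(u)\le h(b)+\frac{f(b)}{b}\,u.
\end{equation}

The \emph{moment function} of $\varphi$ is $\Phi(n)=f^n(0)$, where $f^n$ is the $n$-th iterate of $f$. We put $\Phi(\infty)=\infty$. Thus
\begin{equation}\label{eq-Phi}
\Phi(0)=0,\qquad\Phi(1)=1,\qquad\Phi(n+1)-\Phi(n)=\varphi(\Phi(n+1)).
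\end{equation}
In particular, $\Phi(n)/n\rightarrow\infty$ when $\varphi$ is unbounded.

\paragraph{The tail functional.}
By a \emph{tail} we mean a nonincreasing sequence $s=\{s_t\}_{t\in\NN}$ in $[0,1]$. Equivalently, $s_t=\PP\{T>t\}$ for a random variable $T$ with values in $\NN\cup\{\infty\}$. Put $F(r,m)=rf(m/r)$ for $r>0$, and $F(0,m)=0$. We define the increasing limit
\begin{equation}\label{eq-N}
N_\varphi(s)=\lim_{n\rightarrow\infty}F\big(s_0,F(s_1,\ldots,F(s_n,0)\ldots)\big)\in[0,\infty].
\end{equation}

\begin{lemma}\label{lem-N}
Let $s$ be the tail of $T$.
\begin{description}
\item[(i).] If $m_t\in[0,\infty]$ and $m_t\ge F(s_t,m_{t+1})$ for all $t$, then $N_\varphi(s)\le m_0$.
\item[(ii).] If $m_t\le F(s_t,m_{t+1})$ and $0\le m_t\le Ks_t$ for all $t$, with $0<K<\infty$, then $m_0\le N_\varphi(s)$.
\item[(iii).] Let $R_t>0$ and $w_t\ge0$, with $R_0=1$, be such that $f(u)\le w_t+(R_{t+1}/R_t)u$ for all $t$ and all $u\ge0$. Then $N_\varphi(s)\le\sum_{t\ge0}R_tw_ts_t$.
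\item[(iv).] We have $N_\varphi(s)\le\frac12\Phi(2)^2\,\EE[\Phi(T)^2]$.
\end{description}
\end{lemma}
\textit{Proof.} (i). This is immediate, since $F$ is nondecreasing in its second argument.

(ii). We use the standard comparison argument for concave operators. We may assume that $s_0>0$ and $N_\varphi(s)<\infty$. Let $N_t$ be the value of $N_\varphi$ at $(s_t,s_{t+1},\ldots)$. Then $N_t=F(s_t,N_{t+1})$ and $s_t\le N_t<\infty$. Hence $\rho=\sup\{m_t/N_t:s_t>0\}$ is at most $K$, and $m_t\le\rho N_t$ for all $t$.

Suppose that $\rho>1$. By \eqref{eq-concave} we have $f(\rho u)\le\rho f(u)-(\rho-1)$. So, whenever $s_t>0$,
\[
m_t\le F(s_t,\rho N_{t+1})\le\rho N_t-(\rho-1)s_t\le\rho N_t-\frac{\rho-1}{K}\,m_t.
\]
This gives $\rho\le\rho/(1+(\rho-1)/K)$, which is absurd. Therefore $\rho\le1$.

(iii). Apply (i) to $m_t=R_t^{-1}\sum_{i\ge t}R_iw_is_i$, which satisfies $m_t=w_ts_t+(R_{t+1}/R_t)m_{t+1}$.

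(iv). By \eqref{eq-affine} with $b=\Phi(t+1)$, item (iii) applies to $R_t=\Phi(t+1)$ and $w_t=\Phi(t+2)-\Phi(t+1)$. We have $R_tw_t\le\frac12(\Phi(t+2)^2-\Phi(t+1)^2)$, and so
\[
N_\varphi(s)\le\EE\Big[\sum_{t<T}R_tw_t\Big]\le\tfrac12\,\EE\big[\Phi(T+1)^2\,\II_{\{T\ge1\}}\big].
\]
Since $f(u)/u$ is nonincreasing, $\Phi(n+1)\le f(1)\Phi(n)=\Phi(2)\Phi(n)$ for $n\ge1$. The result follows.
\hfill$\Box$
\\[10pt]\indent
The next lemma produces an unbounded rate function from weights that may grow arbitrarily slowly.

\begin{lemma}\label{lem-slow}
Given integers $0=n_0<n_1<\cdots$, let $w_t=2^i$ for $n_i\le t<n_{i+1}$, and let $R_t=\prod_{j<t}(1+2^{-j})$. Then $1\le R_t\le5$, and there is an unbounded rate function $\varphi$ such that $f(u)\le w_t+(R_{t+1}/R_t)u$ for all $t$ and $u$. In particular, $N_\varphi(s)\le5\sum_tw_ts_t$ for every tail $s$.
\end{lemma}
\textit{Proof.} We have $R_t\le3e^{1/2}<5$. The function $h(u)=\inf_t(w_t+2^{-t}u)$ is concave and nondecreasing. It satisfies $1\le h(u)\le1+u$, so it is also continuous at $0$. It is unbounded because $w_t\rightarrow\infty$. Take the associated rate function and use Lemma \ref{lem-N}(iii).
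\hfill$\Box$

\paragraph{Borel majorants.}
Without continuity conditions, $L$ does not preserve Borel measurability. We shall recover it from a separation property of the kind used for gambling houses in \cite{Del}.

\begin{lemma}\label{lem-Borel}
Let $u:\XX\rightarrow[0,\infty]$ be upper semianalytic and $g:\KK\rightarrow[0,\infty]$ be Borel, with $\hQ u\le g$ on $\KK$. Then there is a Borel function $u'\ge u$ with $\hQ u'\le g$ on $\KK$.
\end{lemma}
\textit{Proof.} We use the first reflection theorem \cite[Theorem 35.10]{Kechris}. It concerns a property of subsets of a standard Borel space $\mathbf{S}$ such that, for every Polish space $\mathbf{Z}$ and analytic $E\subseteq\mathbf{Z}\times\mathbf{S}$, the set of $z$ whose section $E_z$ fails the property is analytic. It states that every analytic set with the property is contained in a Borel set with the property.

Take $\mathbf{S}=\XX\times[0,\infty)$. Let $\lambda_{x,a}$ be the product of $Q(\cdot\cap\Delta^c|x,a)$ and Lebesgue measure, and consider the following property of a set $B\subseteq\mathbf{S}$:
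\[
\lambda_{x,a}(B)\le g(x,a)\quad\hbox{for all $(x,a)\in\KK$}.
\]
For an analytic $E\subseteq\mathbf{Z}\times\mathbf{S}$, the function $(z,x,a)\mapsto\lambda_{x,a}(E_z)$ is upper semianalytic, since $\lambda_{x,a}$ is an increasing limit of finite Borel kernels. The set where this function exceeds $g$ is analytic, and so is its projection on $\mathbf{Z}$. The reflection theorem therefore applies.

The analytic set $\{(y,r):r<u(y)\}$ has the property. Let $B$ be a Borel superset with the property, and let $u'(y)$ be the Lebesgue measure of the section $B_y$.
\hfill$\Box$

\section{General absorbing control models}\label{sec-3}

No continuity or compactness condition is imposed in this section, except in Corollary \ref{cor-compact}.

\subsection{The least drift function}

We state our main result.

\begin{theorem}\label{th-main}
Let $\varphi$ be a rate function. The infimum $D_\varphi\in[0,\infty]$ of $\heta(V)$ over the $\varphi$-drift functions $V$ is attained, and
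\begin{equation}\label{eq-main}
\sup_{\pi\in\mathbf{\Pi}}\EE_\pi[\Phi(T_\Delta)]\ \le\ D_\varphi\ \le\ \sup_{\sigma\in\DD}N_\varphi(s^\sigma)\ \le\ \frac{\Phi(2)^2}{2}\,\sup_{\sigma\in\DD}\EE_\sigma[\Phi(T_\Delta)^2].
\end{equation}
\end{theorem}

The first inequality is the known direction; compare \cite{DFMS}. For $\varphi\equiv1$ we have $\Phi(n)=n$ and $N_\varphi(s)=\sum_ts_t$. The first three terms then coincide, in agreement with the theorems of Ornstein \cite{Ornstein} and Frid \cite{Frid} on stationary policies in positive dynamic programming.

For $1\le K\le\infty$, let $U_K$ be the increasing limit of the iterates
\[
u_0=0,\qquad u_{n+1}=\min\{K,f(Lu_n)\}.
\]
The function $U_K$ is upper semianalytic and $U_K=\min\{K,f(LU_K)\}$. Put $V^*=U_\infty$. By induction, $V^*$ lies below every universally measurable solution of \eqref{eq-drift-f}. The increasing limit of $U_K$ as $K\rightarrow\infty$ is such a solution, and it is at most $V^*$. Hence $U_K\uparrow V^*$. Note that $V^*$ does not depend on $\eta$.

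\begin{lemma}\label{lem-upper}
For every initial distribution $\eta$ we have $\heta(V^*)\le\sup_{\sigma\in\DD}N_\varphi(s^\sigma)$.
\end{lemma}
\textit{Proof.} Fix $K<\infty$ and $\theta\in(0,1)$, and choose $\epsilon>0$ with $f(\epsilon)-1\le1-\theta$. By \cite[Proposition 7.50]{BS} there is a universally measurable map $\tilde\sigma$, with graph in $\KK$, such that
\[
\hQ U_K(x,\tilde\sigma(x))\ge LU_K(x)-\epsilon\quad\hbox{for all $x\in\XX$}.
\]
Put $U=\theta U_K$. The two inequalities in \eqref{eq-concave} give
\begin{equation}\label{eq-sub}
U(x)\le\theta f\big(\hQ U_K(x,\tilde\sigma(x))+\epsilon\big)\le\theta f\big(\hQ U_K(x,\tilde\sigma(x))\big)+1-\theta\le f\big(\hQ U(x,\tilde\sigma(x))\big).
\end{equation}

Define $\nu_0=\eta$ and $\nu_{t+1}=\int Q(\cdot|x,\tilde\sigma(x))\nu_t(\mathrm{d}x)$. Choose a Borel map that agrees with $\tilde\sigma$ almost everywhere for $\sum_t2^{-t}\nu_t$, and replace it with $\sigma_0$ on the Borel set where it is not feasible. We obtain $\sigma\in\DD$ under which $X_t$ has law $\nu_t$ for all $t$. Moreover, \eqref{eq-sub} holds $\nu_t$-almost everywhere with $\sigma$ in place of $\tilde\sigma$.

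Let $m_t=\EE_\sigma[U(X_t)\II_{\{T_\Delta>t\}}]$, so that $0\le m_t\le Ks^\sigma_t$. By the Markov property,
\[
m_{t+1}=\EE_\sigma\big[\hQ U(X_t,A_t)\II_{\{T_\Delta>t\}}\big].
\]
If $s_t^\sigma>0$, then \eqref{eq-sub} and Jensen's inequality, applied conditionally on $\{T_\Delta>t\}$, yield
\[
m_t\le\EE_\sigma\big[f(\hQ U(X_t,A_t))\II_{\{T_\Delta>t\}}\big]\le s^\sigma_tf(m_{t+1}/s^\sigma_t)=F(s^\sigma_t,m_{t+1}).
\]
If $s^\sigma_t=0$, both $m_t$ and $F(s^\sigma_t,m_{t+1})$ vanish. By Lemma \ref{lem-N}(ii), $\theta\,\heta(U_K)=m_0\le N_\varphi(s^\sigma)$. Take the supremum over $\DD$, and let $\theta\uparrow1$ and $K\uparrow\infty$.
\hfill$\Box$

\begin{lemma}\label{lem-attained}
There is a $\varphi$-drift function $V$ with $\heta(V)=\heta(V^*)$.
\end{lemma}
\textit{Proof.} Since $V^*$ is universally measurable, there is a Borel function $V_0\ge V^*$ that equals $V^*$ almost everywhere for $\eta$. Suppose that a Borel function $V_n\ge V^*$ has been constructed. Then $\hQ V^*(x,a)\le f^{-1}(V_n(x))$ on $\KK$. Lemma \ref{lem-Borel} gives a Borel function $V_{n+1}\ge V^*$ with $f(LV_{n+1})\le V_n$.

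The Borel function $V=\inf_nV_n$ satisfies $1\le V^*\le V\le V_0$. Also, $f(LV)\le f(LV_{n+1})\le V_n$ for every $n$, which proves \eqref{eq-drift-f}.
\hfill$\Box$
\\[10pt]\noindent
\textit{Proof of Theorem \ref{th-main}.} Every $\varphi$-drift function dominates $V^*$. So, by Lemma \ref{lem-attained}, the infimum is attained and $D_\varphi=\heta(V^*)$. The second inequality in \eqref{eq-main} is Lemma \ref{lem-upper}, and the third is Lemma \ref{lem-N}(iv).

For the first one, let $V$ be a $\varphi$-drift function and $\pi\in\mathbf{\Pi}$. Put $Z_t=f^t(V(X_t))$ on $\{T_\Delta>t\}$, and $Z_t=\Phi(T_\Delta)$ on $\{T_\Delta\le t\}$. On $\{T_\Delta>t\}$ we have $Z_{t+1}=f^{t+1}((V\II_{\Delta^c})(X_{t+1}))$. Since $f^{t+1}$ is concave, on this event
\[
\EE_\pi[Z_{t+1}\mid X_0,A_0,\ldots,X_t,A_t]\le f^{t+1}\big(\hQ V(X_t,A_t)\big)\le f^t(V(X_t))=Z_t.
\]
On the complementary event, $Z_{t+1}=Z_t$. Therefore
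\[
\EE_\pi[\Phi(\min\{T_\Delta,t\})]\le\EE_\pi[Z_t]\le\EE_\pi[Z_0]=\heta(V),
\]
and it remains to let $t\rightarrow\infty$.
\hfill$\Box$

\subsection{Uniform absorption and compactness}

\begin{theorem}\label{th-UA}
The following statements are equivalent.
\begin{enumerate}[label=(\alph*).]
\item The model $\bfrak{M}$ is uniformly absorbing.
\item We have $\lim_{n\rightarrow\infty}\sup_{\sigma\in\DD}\sum_{t\ge n}s^\sigma_t=0$.
\item For some unbounded rate function $\varphi$ there is an integrable $\varphi$-drift function.
\end{enumerate}
\end{theorem}
\textit{Proof.} Clearly (a) implies (b). Assume (b), and choose $0=n_0<n_1<\cdots$ such that $\sum_{t\ge n_i}s^\sigma_t\le4^{-i}$ for all $i\ge1$ and $\sigma\in\DD$. With $w_t$ and $\varphi$ as in Lemma \ref{lem-slow},
\[
N_\varphi(s^\sigma)\le5\sum_tw_ts^\sigma_t\le5(n_1+1)\quad\hbox{for all $\sigma\in\DD$}.
\]
Theorem \ref{th-main} gives (c).

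Assume (c). By Theorem \ref{th-main}, for all $\pi\in\mathbf{\Pi}$ and $n\ge1$,
\[
\sum_{t\ge n}s^\pi_t\le\EE_\pi[T_\Delta\II_{\{T_\Delta>n\}}]\le D_\varphi\,\sup_{k>n}\frac{k}{\Phi(k)}.
\]
The right-hand side is finite and tends to $0$, which proves (a).
\hfill$\Box$
\\[10pt]\indent
Together with Theorem \ref{th-DP}, this gives a criterion for compactness in terms of the data of the model.

\begin{corollary}\label{cor-compact}
Under the hypotheses of Theorem \ref{th-DP}, the set $\bcal{O}$ is $w$-compact if and only if there is an integrable $\varphi$-drift function for some unbounded rate function $\varphi$. The same condition characterizes the continuity of $\bfrak{P}$.
\end{corollary}

\subsection{Discussion}

We first show that the first two inequalities in \eqref{eq-main} cannot be improved. The two examples are Markov chains, that is, models with a single action. In both, $T_\Delta$ has the law of a prescribed $\NN$-valued random variable $T$, whose tail $s$ satisfies $s_0>0$.

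\begin{example}\label{ex-countdown}
Let $\XX=\NN$ and $\Delta=\{0\}$, let $\eta$ be the law of $T$, and let the chain move from each $n\ge1$ to $n-1$. Then $V^*(n)=\Phi(n)$ for $n\ge1$, and so $D_\varphi=\EE[\Phi(T)]$.
\end{example}

\begin{example}\label{ex-age}
Let $\XX=\{t\in\NN:s_t>0\}\cup\{*\}$, $\Delta=\{*\}$ and $\eta=s_0\delta_0+(1-s_0)\delta_*$. From $t$ the chain moves to $t+1$ with probability $s_{t+1}/s_t$, and to $*$ otherwise. If $V$ is a $\varphi$-drift function, then $m_t=s_tV(t)$, with $m_t=0$ when $s_t=0$, satisfies $m_t\ge F(s_t,m_{t+1})$. By Lemma \ref{lem-N}(i) and Theorem \ref{th-main}, $D_\varphi=N_\varphi(s)$.
\end{example}

Thus we know exactly what the law of the absorption time says about drift functions.

\begin{corollary}\label{cor-exact}
Fix a rate function $\varphi$, and consider the Markov chains whose absorption time has the law of $T$. At least one of them has an integrable $\varphi$-drift function if and only if $\EE[\Phi(T)]<\infty$. All of them have one if and only if $N_\varphi(s)<\infty$.
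\end{corollary}

\noindent\textit{Polynomial rates.} For $p>1$, take $f(u)=(1+u^{1/p})^p$. Then $F(r,m)=(r^{1/p}+m^{1/p})^p$ for $r>0$, and
\begin{equation}\label{eq-poly}
\varphi_p(v)=v-(v^{1/p}-1)^p,\qquad\Phi(n)=n^p,\qquad N_{\varphi_p}(s)=\Big(\sum_{t\ge0}s_t^{1/p}\Big)^p.
\end{equation}
We have $v^{1-1/p}\le\varphi_p(v)\le pv^{1-1/p}$. Hence a $\varphi_p$-drift function is also a drift function for the rate $v^{1-1/p}$ of \cite{JR}. Conversely, if $V$ is a drift function for $v^{1-1/p}$, then $p^pV$ is a $\varphi_p$-drift function.

\begin{corollary}\label{cor-poly}
Let $p>1$. An integrable drift function for the rate $v^{1-1/p}$ exists if
\[
\sup_{\sigma\in\DD}\ \sum_{t\ge0}\PP_\sigma\{T_\Delta>t\}^{1/p}<\infty,
\]
and in particular if $\sup_{\sigma\in\DD}\EE_\sigma[T_\Delta^q]<\infty$ for some $q>p$. A moment of order $p$ does not suffice, even for a Markov chain.
\end{corollary}
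\textit{Proof.} The sufficiency statements follow from Theorem \ref{th-main}, \eqref{eq-poly} and Markov's inequality. For the last one, use Example \ref{ex-age} with $s_t\sim(t\log t)^{-p}$. Then $\sum_tt^{p-1}s_t$ converges, while $\sum_ts_t^{1/p}$ diverges.
\hfill$\Box$
\\[10pt]
\noindent\textit{Stretched exponential rates.} Let $\kappa>0$, $0<\beta<1$ and $\alpha=(1-\beta)/\beta$. Consider a rate function with
\begin{equation}\label{eq-stretched}
\varphi(v)\sim\kappa\,v/(\log v)^\alpha\quad\hbox{as $v\rightarrow\infty$}.
\end{equation}
One obtains such a function by adding a suitable constant to $\kappa(v+v_0)/(\log(v+v_0))^\alpha$, with $v_0$ large. By \eqref{eq-Phi}, the sequence $y_n=\log\Phi(n)$ satisfies $y_{n+1}-y_n\sim\kappa y_n^{-\alpha}$. Hence $y_{n+1}^{1/\beta}-y_n^{1/\beta}\rightarrow\kappa/\beta$, and
\begin{equation}\label{eq-c0}
\log\Phi(n)\sim c_0n^\beta,\qquad c_0=(\kappa/\beta)^\beta.
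\end{equation}
On this scale the gap between moments and drift is a genuine power.

\begin{proposition}\label{prop-stretched}
Let $\varphi$ satisfy \eqref{eq-stretched}, and put $q_\beta=\beta^{-\beta}(1-\beta)^{-(1-\beta)}\in(1,2]$.
\begin{description}
\item[(i).] If $\sup_{\sigma\in\DD}\EE_\sigma[\Phi(T_\Delta)^q]<\infty$ for some $q>q_\beta$, then there is an integrable $\varphi$-drift function.
\item[(ii).] For each $0<q<q_\beta$ there is a countable Markov chain with $\EE[\Phi(T_\Delta)^q]<\infty$ that has no integrable $\varphi$-drift function.
\end{description}
Since $q_{1/2}=2$, the exponent $2$ in Theorem \ref{th-main} is the smallest one valid for all rate functions.
\end{proposition}
\textit{Proof.} (i). Put $a=(1-\beta)q_\beta c_0$ and $b=\beta q_\beta c_0$. Then $a^{1-\beta}b^\beta=c_0$, that is, $b=\kappa a^{-\alpha}/\beta$. Let $u_t=\exp(at^\beta)$. By \eqref{eq-affine}, Lemma \ref{lem-N}(iii) applies to
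\[
w_t=h(u_t)\quad\hbox{and}\quad R_t=\prod_{j<t}\frac{f(u_j)}{u_j}.
\]
As $u\rightarrow\infty$ we have $f(u)\sim u$, and hence $\log(f(u)/u)\sim h(u)/u\sim\kappa(\log u)^{-\alpha}$. It follows that $\log w_t\sim at^\beta$ and, since $\alpha\beta=1-\beta$, that $\log R_t\sim bt^\beta$. Now $a+b=q_\beta c_0<qc_0$. By \eqref{eq-c0}, there is a constant $C$ with $\sum_{t<n}R_tw_t\le C\Phi(n)^q$ for all $n$. Thus $N_\varphi(s^\sigma)\le C\,\EE_\sigma[\Phi(T_\Delta)^q]$, and Theorem \ref{th-main} applies.

(ii). Choose $c$ with $qc_0<c<q_\beta c_0$, and take Example \ref{ex-age} with $s_t=\exp(-ct^\beta)$. By \eqref{eq-c0}, $\EE[\Phi(T_\Delta)^q]$ is finite. Suppose that $V$ is an integrable $\varphi$-drift function. Then every $V(t)$ is finite. Put $y_t=\log V(t)\ge0$ and $z_t=ct^\beta-y_t$, and let $\chi(y)=\varphi(e^y)e^{-y}$. The function $\chi$ is nonincreasing and $\chi(y)\sim\kappa y^{-\alpha}$. The drift inequality reads $e^{-z_{t+1}}\le e^{-z_t}(1-\chi(y_t))$, and so
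\[
z_{t+1}\ge z_t+\chi(y_t).
\]
Let $b=\liminf_tz_t/t^\beta$, which lies in $[0,c]$. For any $a>c-b$ we have $y_t\le at^\beta$ for large $t$. Summing the last inequality then gives $b\ge\kappa a^{-\alpha}/\beta$, that is, $a^{1-\beta}b^\beta\ge c_0$. Let $a\downarrow c-b$. The weighted inequality of arithmetic and geometric means yields
\[
c=(1-\beta)\,\frac{c-b}{1-\beta}+\beta\,\frac b\beta\ \ge\ q_\beta(c-b)^{1-\beta}b^\beta\ \ge\ q_\beta c_0,
\]
which contradicts the choice of $c$.
\hfill$\Box$

\section{Weakly continuous absorbing control models}\label{sec-4}

The drift functions of Section \ref{sec-3} are only Borel. We now determine when a finite and continuous one exists. The rate function is not prescribed in this result.

\begin{theorem}\label{th-W}
Suppose that $\XX$ is locally compact, that (W) holds, and that either $\Delta$ is open or (SCB) holds. The following statements are equivalent.
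\begin{enumerate}[label=(\alph*).]
\item For every compact set $C\subseteq\XX$,
\[
\lim_{n\rightarrow\infty}\ \sup_{x\in C}\ \sup_{\sigma\in\DD}\ \sum_{t\ge n}\PP_{x,\sigma}\{T_\Delta>t\}=0.
\]
\item For some unbounded rate function $\varphi$ there is a finite and continuous $\varphi$-drift function.
\end{enumerate}
If $\XX=\RR^d$, the drift function in (b) can be taken of class $C^\infty$.
\end{theorem}
\textit{Proof.} Under (b), Theorem \ref{th-main} gives $\EE_{x,\pi}[\Phi(T_\Delta)]\le V(x)$ for all $x$ and $\pi$. Since $V$ is bounded on compact sets and $\Phi(n)/n\rightarrow\infty$, (a) follows. Assume now (a). Let $C_1,C_2,\ldots$ be compact sets that cover $\XX$, each contained in the interior of the next.
\\[5pt]\noindent
\textit{Step 1: passing to all policies.} Choose $0=n'_0<n'_1<\cdots$ such that $\sum_{t\ge n'_i}\PP_{x,\sigma}\{T_\Delta>t\}\le4^{-i}$ for $i\ge1$, $x\in C_i$ and $\sigma\in\DD$. Let $w'_t$ be the weights that Lemma \ref{lem-slow} associates with this sequence. For each $j$, the sum $\sum_tw'_t\,\PP_{x,\sigma}\{T_\Delta>t\}$ is bounded over $x\in C_j$ and $\sigma\in\DD$. By Lemma \ref{lem-slow} and Theorem \ref{th-main}, a superlinear moment of $T_\Delta$ is bounded over $x\in C_j$ and $\pi\in\mathbf{\Pi}$. We can therefore choose $0=n_0<n_1<\cdots$ such that, for $i\ge1$, we have $n_i>i$ and
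\begin{equation}\label{eq-blocks}
\sum_{k\ge n_i-i}\PP_{x,\pi}\{T_\Delta>k\}\le4^{-i}\quad\hbox{for all $x\in C_i$ and $\pi\in\mathbf{\Pi}$}.
\end{equation}
\noindent
\textit{Step 2: properties of $L$.} Let $\mathcal{U}$ be the class of bounded nonnegative upper semicontinuous functions on $\XX$. For a continuous $u\in\mathcal{U}$, the function $\hQ u$ is upper semicontinuous on $\KK$. If $\Delta$ is open, this holds because $u\II_{\Delta^c}\in\mathcal{U}$. Under (SCB), $\hQ u$ is even continuous \cite[Lemma 3.2(ii)]{DPnote}. Taking decreasing limits, $\hQ u$ is upper semicontinuous for every $u\in\mathcal{U}$. By \cite[Lemma 17.30]{AB}, $L$ maps $\mathcal{U}$ into itself. Moreover, since the sets $\AA(x)$ are compact, $u_j\downarrow u$ in $\mathcal{U}$ implies $Lu_j\downarrow Lu$.
\\[5pt]\noindent
\textit{Step 3: one block of time.} Fix $i\ge0$ and let $J_i=\{n_i,\ldots,n_{i+1}-1\}$. We claim that there are continuous functions $W^i_t\in\mathcal{U}$, $t\in\NN$, with
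\begin{equation}\label{eq-W}
W^i_t\ge\II_{J_i}(t)+LW^i_{t+1}\ \hbox{ on $\XX$},\qquad W^i_t\le2\cdot4^{-i}\ \hbox{ on $C_i$ if $i\ge1$ and $t\le i$}.
\end{equation}
Put $B_t=0$ for $t\ge n_{i+1}$, and $B_t=\II_{J_i}(t)+LB_{t+1}$ for smaller $t$. These functions lie in $\mathcal{U}$. For $i\ge1$ and $t\le i$, finite horizon dynamic programming and \eqref{eq-blocks} give
\[
B_t(x)=\sup_{\pi\in\mathbf{\Pi}}\ \sum_{k:\,t+k\in J_i}\PP_{x,\pi}\{T_\Delta>k\}\le4^{-i}\quad\hbox{for $x\in C_i$}.
\]

Let $\varrho$ be a metric on $\XX$. For $j\ge1$, put $B_{t,j}=0$ if $t\ge n_{i+1}$, and define backwards
\[
g_{t,j}=\II_{J_i}(t)+LB_{t+1,j},\qquad B_{t,j}(x)=\sup_{y\in\XX}\{g_{t,j}(y)-j\varrho(x,y)\}.
\]
Each $B_{t,j}$ is bounded and Lipschitz, it dominates $g_{t,j}$, and it is nonincreasing in $j$.

We check by backward induction that $B_{t,j}\downarrow B_t$ as $j\rightarrow\infty$. If this holds for $t+1$, then $g_{t,j}\downarrow B_t$ by Step 2. For fixed $l$, upper semicontinuity of $g_{t,l}$ gives
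\[
B_t(x)\le\lim_jB_{t,j}(x)\le\lim_j\ \sup_{y\in\XX}\{g_{t,l}(y)-j\varrho(x,y)\}=g_{t,l}(x),
\]
and we let $l\rightarrow\infty$.

For $i\ge1$ and $t\le i$, the compact sets $C_i\cap\{B_{t,j}\ge2\cdot4^{-i}\}$ decrease to the empty set as $j\rightarrow\infty$. So they are empty for large $j$. With such a $j$, or with $j=1$ if $i=0$, the functions $W^i_t=B_{t,j}$ satisfy \eqref{eq-W}.
\\[5pt]\noindent
\textit{Step 4: the drift function.} Let $w_t$, $R_t$ and $\varphi$ be given by Lemma \ref{lem-slow} for the sequence $\{n_i\}$. By \eqref{eq-W}, for each $t$ the series $W_t=\sum_{i\ge0}2^iW^i_t$ converges uniformly on every $C_j$. Hence $W_t$ is finite and continuous, and $W_t\ge w_t+LW_{t+1}$. Define
\[
V=\inf_{t\in\NN}\ \frac{5W_t}{R_t}.
\]
Since $R_t\le5$ and $5W_{t+1}\ge R_{t+1}V$, for every $t$ we have
\[
\frac{5W_t}{R_t}\ \ge\ w_t+\frac{R_{t+1}}{R_t}\,LV\ \ge\ f(LV).
\]
Thus $V\ge f(LV)\ge1$. Furthermore, $V\le5W_0$ and $5W_t/R_t\ge w_t\rightarrow\infty$. So $V$ is locally the minimum of finitely many continuous functions. This proves (b).

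Finally, let $\XX=\RR^d$, and choose a $C^\infty$ function $\tilde V$ with $3V\le\tilde V\le3V+1$. Then
\[
L\tilde V\le3V-3\varphi(V)+1\le\tilde V-2\varphi(V).
\]
The function $\tilde\varphi=(3+\varphi)/4$ is an unbounded rate function. Since $\tilde V\le4V$, it satisfies $\tilde\varphi(\tilde V)\le\frac34+\varphi(V)\le2\varphi(V)$. Hence $\tilde V$ is a $\tilde\varphi$-drift function.
\hfill$\Box$
\\[10pt]\indent
Uniformity on compact sets cannot be dropped. The chain below is uniformly absorbing from each initial state and has a locally bounded expected absorption time. Yet it has no finite continuous drift function, even for $\varphi\equiv1$.

\begin{example}
The states are $o$, the points $c_i$ for $i\in\NN$, and the pairs $(n,j)$ for $n\ge1$ and $j\in\{1,2,\ldots,\infty\}$. They are all isolated, except that $(n,j)\rightarrow(n,\infty)$ as $j\rightarrow\infty$. This space is locally compact, and $\Delta=\{c_0\}$ is open and closed. The chain moves from $c_i$ to $c_{i-1}$ for $i\ge1$, and from $o$ to $(n,\infty)$ with probability $2^{-n}$. From $(n,\infty)$ it moves to $c_0$. From $(n,j)$, with $j$ finite, it moves to $c_{j2^n}$ with probability $1/j$, and to $c_0$ otherwise.

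The kernel is continuous in total variation. The expected absorption time equals $i$ at $c_i$, $1+2^n$ at $(n,j)$ for finite $j$, $1$ at $(n,\infty)$, and $2$ at $o$. Any drift function $V$ dominates these values. If $V$ is continuous, then $V(n,\infty)\ge2^n$, and so $V(o)\ge\sum_n2^{-n}V(n,\infty)=\infty$.
\end{example}

\section{Ergodic Markov chains}\label{sec-5}

Let $P$ be an aperiodic positive Harris kernel on a Borel space $\XX$, with invariant probability measure $\varpi$. We refer to \cite{MT} for the terminology. Given a positive function $\psi$ on $[1,\infty)$, we say that $P$ satisfies $\mathrm{D}(\psi)$ if
\[
PW\le W-\epsilon\,\psi(W)+b\,\II_C\quad\hbox{on $\{W<\infty\}$}
\]
for some constants $\epsilon,b>0$, some small set $C$ with $\varpi(C)>0$, and some Borel function $W:\XX\rightarrow[1,\infty]$ that is bounded on $C$. The set $\{W<\infty\}$ is then absorbing, and so it has full $\varpi$-measure.

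\begin{theorem}\label{th-erg}
Let $P$ be as above, and put $e_n(x)=\|P^n(\cdot|x)-\varpi\|$.
\begin{description}
\item[(i).] Let $\gamma>0$. We have $n^re_n\rightarrow0$ $\varpi$-almost everywhere for every $r<\gamma$ if and only if $P$ satisfies $\mathrm{D}(v^{1-1/p})$ for every $p\in(1,1+\gamma)$.
\item[(ii).] Let $0<\beta<1$. We have $\exp(cn^\beta)\,e_n\rightarrow0$ $\varpi$-almost everywhere for some $c>0$ if and only if $P$ satisfies $\mathrm{D}\big(v/(1+\log v)^{(1-\beta)/\beta}\big)$.
\end{description}
\end{theorem}
\textit{Proof.} The ``if'' parts are known. On $\{W<\infty\}$, the polynomial drift gives $n^{p-1}e_n\rightarrow0$ by \cite[Theorem 3.6]{JR}, and the drift in (ii) gives the stated rate by \cite[Section 2]{DFMS}.

We prove the converses. Steps 1--3 are renewal arguments of a classical kind, cf.\ \cite{NT,TT}, and Step 4 uses Section \ref{sec-3}. In case (i), fix $p<q<1+r<1+\gamma$ and put $\zeta(n)=(n+1)^r$. In case (ii), put $\zeta(n)=\exp(cn^\beta)$. In both cases the Borel function $M=\sup_n\zeta(n)e_n$ is finite $\varpi$-almost everywhere.
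\\[5pt]\noindent
\textit{Step 1: regeneration.} By \cite[Theorem 5.2.2]{MT}, we have $P^m(\cdot|x)\ge\varepsilon\II_{C_0}(x)\nu$ for some $m\ge1$, $\varepsilon>0$, some set $C_0$ with $\varpi(C_0)>0$, and some probability measure $\nu$. Invariance of $\varpi$ gives $\nu\ll\varpi$. After restricting $\nu$, normalizing it and decreasing $\varepsilon$, we may assume that $\int M\mathrm{d}\nu<\infty$.

Nummelin's splitting \cite{Nummelin} provides regeneration times for the chain $\{X_{mn}\}$, at which it starts afresh with law $\nu$. Let $S\ge1$ be the first of them, and $s_j=\PP_\nu\{S>j\}$. The associated renewal sequence is $u_0=1$ and $u_n=\varepsilon\,\nu P^{m(n-1)}(C_0)$ for $n\ge1$. Put $u_\infty=\varepsilon\varpi(C_0)>0$ and $d_n=u_n-u_\infty$. Then $d_n=O(1/\zeta(n))$.

Decomposing at the last renewal gives $\sum_{j\le n}u_{n-j}s_j=1$. Fatou's lemma and then dominated convergence show that $u_\infty\sum_js_j=1$. With $\rho_n=\sum_{j>n}s_j$, we obtain
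\begin{equation}\label{eq-renewal}
u_\infty\rho_n=\sum_{j\le n}d_{n-j}s_j.
\end{equation}
\noindent
\textit{Step 2: moments of $S$.} In case (i), write \eqref{eq-renewal} at $4n$ and split the sum at $j=2n$. Since $s_{2n}\le\rho_n/n$,
\[
u_\infty\rho_{4n}\le\frac1{u_\infty}\max_{i\ge2n}|d_i|+\frac{\rho_n}{n}\sum_{i<2n}|d_i|=O(n^{-r})+o(1)\rho_n.
\]
Hence $4^{kr}\rho_{4^k}$ is bounded in $k$. By monotonicity, $\rho_n=O(n^{-r})$ and $s_n=O(n^{-1-r})$. So $\EE_\nu[\Psi(S)]<\infty$ for $\Psi(n)=n^q$.

In case (ii), let $\Psi(n)=\exp(cn^\beta/2)$ and $H=1+\sum_n\Psi(n)|d_n|<\infty$. For $K\ge1$, the function $\Psi_K=\min\{\Psi,K\}$ satisfies $\Psi_K(i+j)\le\Psi_K(i)\Psi_K(j)$. Multiplying \eqref{eq-renewal} by $\Psi_K(n)$ and summing over $n$ gives
\[
u_\infty\sum_js_j\sum_{n<j}\Psi_K(n)\le H\sum_js_j\Psi_K(j)<\infty.
\]
Now $\sum_{n<j}\Psi_K(n)/\Psi_K(j)\ge\sum_{n<j}\Psi(n)/\Psi(j)$. The last quantity tends to infinity, so it exceeds $2H/u_\infty$ for $j\ge j_0$, where $j_0$ does not depend on $K$. It follows that $\sum_{j\ge j_0}s_j\Psi_K(j)\le\sum_{j<j_0}s_j\Psi(j)$. Letting $K\rightarrow\infty$, we again obtain $\EE_\nu[\Psi(S)]<\infty$.
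\\[5pt]\noindent
\textit{Step 3: a small set with uniformly bounded return moments.} The measure $\varpi$ is the normalized occupation measure of one regeneration cycle. By the Markov property, $\EE_x[\Psi(S)]$ is therefore finite for $\varpi$-almost every $x$. Choose a Borel set $C\subseteq C_0$ of positive $\varpi$-measure on which this function is bounded. The set $C$ is small, and each cycle visits it with positive probability.

Let $S_1,S_2,\ldots$ be the lengths of the independent cycles that follow $S$, and let $G$ be the index of the first one that visits $C$. The return time $\tau_C=\inf\{n\ge1:X_n\in C\}$ satisfies
\[
\tau_C\le m(S+S_1+\cdots+S_G).
\]
In case (i), Minkowski's inequality bounds the $L^q$-norm of $S_1+\cdots+S_G$ by the finite quantity $\sum_i\|S_1\|_q\,\PP\{G\ge i\}^{1/q}$. Hence $\sup_{x\in C}\EE_x[\tau_C^q]<\infty$.

In case (ii), choose $c'\in(0,c/2)$ so small that $\EE[\exp(c'S_1^\beta)\II_{\{G>1\}}]<1$. Subadditivity of $n\mapsto n^\beta$ and summation of a geometric series give $\sup_{x\in C}\EE_x[\exp(c''\tau_C^\beta)]<\infty$, with $c''=c'm^{-\beta}$.
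\\[5pt]\noindent
\textit{Step 4: the drift function.} In case (i), let $\varphi=\varphi_p$. In case (ii), let $\varphi$ satisfy \eqref{eq-stretched}, with $\kappa$ so small that $2c_0<c''$. Consider the single-action model obtained by stopping the chain in $\Delta=C$. Its function $V^*$ is Borel, because $L$ involves no supremum.

For $x\in C$ and $\eta=P(\cdot|x)$, the time $T_\Delta$ has the law of $\tau_C-1$ under $\PP_x$. We apply Lemma \ref{lem-upper}, together with \eqref{eq-poly} in case (i), and with Lemma \ref{lem-N}(iv) and \eqref{eq-c0} in case (ii). By Step 3, this shows that $P(V^*\II_{C^c})$ is bounded on $C$.

Put $W=1+V^*\II_{C^c}$. On $C$ we have $W=1$, and $PW$ is bounded. Outside $C$ we have $W\le2V^*$, and so
\[
PW\le W-\varphi(V^*)\le W-\tfrac12\varphi(W)\quad\hbox{wherever $W<\infty$}.
\]
In each case $\varphi$ dominates a positive multiple of the function $\psi$ in the statement. This completes the proof.
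\hfill$\Box$

\end{document}
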